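# Strong rank-revealing QR for tensors in CP format in quasi-polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Converting a CP representation into a Higher Order Interpolatory Decomposition calls for a strong rank-revealing QR factorization of a matrix with exponentially many columns. We show that its pivots can be found without forming the matrix. For $d$ rational factor matrices of size at most $n\times R$, a randomized algorithm attains the tolerance $f=\exp(\log^{O(1)}(Rdn))$. Its running time is $\exp(\log^{O(1)}(Rdn))$ times a polynomial in the input length. Nothing is assumed about signs, conditioning or coherence. The main step finds an entry of a CP tensor whose modulus is within such a factor of the largest. For tensor trains the same task is NP-hard. The exponents are large, and the result is theoretical.

## 1. Introduction and motivation

The Higher Order Interpolatory Decomposition (HOID) of Saibaba [1] is a Tucker approximation whose factor matrices consist of fibers of the data. One of its uses is to make an existing approximation interpretable. Given a CANDECOMP/PARAFAC (CP) approximation, [1, Section 3.2] selects fibers by the strong rank-revealing QR factorization (RRQR) of Gu and Eisenstat [2]. Every fiber of the approximation is then a combination of the selected ones, with coefficients bounded by a tolerance $f$.

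The obstacle is size. A CP tensor with $d$ modes of size $n$ and $R$ terms is described by $dnR$ numbers. Its unfoldings have $n^{d-1}$ columns, and the conversion reads all of them. Even for a matrix with one row, choosing a pivot means locating an entry of a CP tensor whose modulus is within a factor $f$ of the largest. If all terms are nonnegative, maximizing each term gives $f=R$. With cancellation, the individual terms may give no indication of where the large entries are.

**Related Work:** Cortinovis and Kressner [3] select fibers with Frobenius error factors independent of the mode sizes, working on the full tensor. Bharadwaj et al. [4] sample rows of a Khatri–Rao product by leverage scores without forming it. Zhang, Fornace and Lindsey [5] compute interpolatory decompositions of CP tensors by implicit sampling. Fakih, Grigori and Pierce [6] pivot on the data to choose Khatri–Rao rows for alternating least squares. The sampling guarantees control sums of squares, so they allow exponentially large coefficients on rare fibers.

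The largest entry of a CP tensor is usually sought by entrywise powering with rank truncation [7, 8]. Exact optimization over the entries is NP-hard [9]. Without truncation, sampling from the entrywise power $|\mathcal X|^{2q}$ costs $R^{O(q)}\operatorname{poly}(d,n)$ and gives a factor of order $n^{d/(2q)}$. In quasi-polynomial time this factor is still nearly exponential in $d$. We know of no earlier algorithm whose time and factor are both quasi-polynomial.

We borrow several ideas. The reduction of pivoting to an optimization oracle is that of Awerbuch and Kleinberg [10]. We also use Forster's sign-rank bound [11], the halving algorithm [12], the two-copy identity behind the product test [13], multiplicative weights [14], and linear tilts that remove correlations, in the spirit of [15].

**Contributions:**

1. We find, in randomized quasi-polynomial time, an entry of any rational CP tensor whose modulus is within a quasi-polynomial factor of the largest (Theorem 3.1).
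2. We deduce strong RRQR pivots, and hence the fiber selection of HOID, with quasi-polynomial time and tolerance (Theorem 3.4 and Corollary 3.5).
3. We show that a constant factor is NP-hard for CP tensors, and that even a nearly exponential factor is NP-hard for tensor trains (Proposition 3.6).

Section 2 fixes notation. Section 3 gives the algorithms and their analysis. Three lemmas are proved in the appendices.

## 2. Mathematical preliminaries

### 2.1. Background on tensors

Tensors are complex, and *rational* means having rational real and imaginary parts. By padding we assume that all modes have size $n$ and that $R,d,n\ge2$. Put $L=\lceil\log_2(Rdn)\rceil$. The letter $C$ denotes absolute constants, which may change between occurrences.

A tensor in CP format with $R$ terms has entries
$$\mathcal X_x=\sum_{l=1}^R\prod_{k=1}^d Z_k(x_k,l),\qquad x\in[n]^d .$$
We also regard a tensor as a multilinear form, $\mathcal X(\phi)=\sum_x\mathcal X_x\prod_k\phi_k(x_k)$. If the $\phi_k$ are probability vectors, this is the mean entry under a product distribution. We write $\|\mathcal X\|_1=\sum_x|\mathcal X_x|$ and
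$$\|\mathcal X\|_\square=\max\{|\mathcal X(\phi)|:\ \phi_k\text{ complex},\ \|\phi_k\|_\infty\le1\}.$$

A *contraction* sums a group of modes against an arbitrary tensor on that group. The *cut rank* is the largest rank of an unfolding, over all divisions of the modes into two groups. It is at most the number of CP terms, and it does not increase under contractions or mode products.

We use the following standard fact. Let $V$ be a space of continuous functions on a compact set, with $\dim V\le R$. Then there are at most $R$ points $z_l$ such that
$$\max|g|\le\sum_l|g(z_l)|\qquad(g\in V).\tag{2.1}$$
To see this, maximize the interpolation determinant and apply Cramer's rule.

### 2.2. Interpolatory decomposition

Call $r$ independent columns of a matrix $M$ *$f$-dominant* if replacing one of them by any other column increases their volume by at most a factor $f$. Suppose $M$ has $N$ columns, and place the selected ones first in a QR factorization. By [2, Lemma 3.1 and Theorem 3.2], dominance implies the strong RRQR bounds
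$$|(R_{11}^{-1}R_{12})_{ij}|\le f,\qquad \sigma_i(R_{11})\ge\frac{\sigma_i(M)}{\sqrt q},\qquad \sigma_j(R_{22})\le\sqrt q\,\sigma_{r+j}(M),\tag{2.2}$$
where $q=1+f^2r(N-r)$.

### 2.3. Sign predictors

A *test* is a triple $e=(k,P,Q)$ consisting of a mode $k$ and two Hermitian matrices acting on it. Suppose that for each set $S$ of modes we have a space $V_S$ of tensors on $S$, with $\dim V_S\le R$.

Let $e_i$, $i\in I$, be tests at distinct modes, which form the set $S$. A vector $s\in\{\pm1\}^I$ is *feasible* if some Hermitian matrix $X$ with range in $V_S$ satisfies
$$\Big(\prod_{i\in U}s_i\Big)\operatorname{tr}\Big[X\Big(\bigotimes_{i\in U}Q_i\otimes\bigotimes_{i\in I\setminus U}P_i\Big)\Big]>0\qquad\text{for all }U\subseteq I.\tag{2.3}$$
This is a linear program in at most $R^2$ real unknowns.

Given $K\ge1$ and $0<\delta<1/2$, put
$$a=\lceil\log_2(4K/\delta)\rceil,\qquad t=\lceil(4\log_2R+2a)^2/\delta^2\rceil .\tag{2.4}$$
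For $t$ tests at distinct modes, a sign vector is *admissible* if deleting at most $a$ positions makes it feasible.

A *predictor* $\hat s$ is specified by a position $i\le t$, tests for the other $t-1$ positions, and signs $s_1,\dots,s_{i-1}$. Given a test $e$, it places $e$ at position $i$. It returns the majority value of $s_i$ among the admissible vectors beginning with $s_1,\dots,s_{i-1}$. It returns $+1$ if there is a tie or a repeated mode.

Let $\mathcal H$ be a tensor and $\phi$ a base point. For vectors $w_1,\dots,w_j$ attached to modes, $\mathcal H[w_1,\dots,w_j]$ denotes the value of $\mathcal H$ with these vectors in their modes and $\phi_k$ in every other mode. It is zero if a mode is repeated.

**Lemma 2.1.** *Suppose $\mathcal H(\phi)=1$, and each $V_S$ contains all contractions of $\mathcal H$ over the modes outside $S$. Let $\mathcal D$ be a distribution on finitely many tests, each carrying a sign $s(e)$ and two vectors $u_e,v_e$ at its mode. Assume:*

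1. *Each mode has probability at most $\delta/t^2$.*
2. *For $e=(k,P,Q)$, each of $P$ and $s(e)Q$ is a positive multiple of a matrix $\sum c_{\alpha\beta}\,\bar\alpha\beta^T$. Here $\alpha,\beta$ run over $\phi_k,u_e,v_e$, the coefficient of $\bar\phi_k\phi_k^T$ is $1$, and all $|c_{\alpha\beta}|\le1$.*
3. *For $1\le j\le t$, all letters $w^1,\dots,w^j\in\{u,v\}$, and independent $e_l\sim\mathcal D$,*
$$\mathbb E\,\big|\mathcal H[w^1_{e_1},\dots,w^j_{e_j}]\big|\le K(64t^2)^{-j}.$$

*Then some predictor built from these tests satisfies $\Pr_{e\sim\mathcal D}(\hat s(e)\ne s(e))\le2\delta$.*

The proof is in Appendix A.

## 3. Pivoting in the CP format

### 3.1. Algorithm and error bounds

It suffices to maximize a tensor $\mathcal A$ with nonnegative entries but arbitrary complex CP factors. Indeed, $|\mathcal X|^2$ is such a tensor, with $R^2$ terms.

The algorithm maintains an index $c$ within Hamming distance $D$ of a large entry, and repeatedly halves $D$. To do so it adjusts a product distribution $\mu$, using predicted comparisons between two values of the same index. The *comparison* $(k,j,j')$, for $j<j'$, is the test at mode $k$ with
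$$P=\mathbf e_j\mathbf e_j^T+\mathbf e_{j'}\mathbf e_{j'}^T,\qquad Q=\mathbf e_j\mathbf e_j^T-\mathbf e_{j'}\mathbf e_{j'}^T .$$
We extend a predictor by $\hat s(k,j',j)=-\hat s(k,j,j')$ and $\hat s(k,j,j)=0$.

Let $b=\lceil2\log_2R\rceil$. Define $a,t$ by (2.4), with $\delta=1/8$ and with the constant $K$ of Lemma 3.2 below for $N=dn^2$. Put $\Lambda=L^{C_1}$, where $C_1$ is a sufficiently large absolute integer, and $\Gamma=5\Lambda L^2$.

> **Algorithm 1. One trial for a large entry.**
>
> **Require:** a nonnegative tensor $\mathcal A$ in CP format with $R$ terms.
>
> 1. Choose any $c\in[n]^d$ and set $D=d$.
> 2. While $D\ge8\Gamma$:
>    - Set $\tau=\Lambda/D$ and $\mathcal B_x=(1-\tau)^{\operatorname{dist}(x,c)}\mathcal A_x$. This tensor has $R$ CP terms. Let $V_S$ be spanned by their factors on the modes $S$.
>    - Set $\mu_k=(1-1/d)\mathbf e_{c_k}+\mathbf 1/(dn)$ for each $k$.
>    - Repeat the following at most $\Gamma^2$ times, stopping with probability $1/2$ before each repetition. Assign the modes independently and uniformly to $b$ blocks. Choose uniformly a block $T$ and a predictor $\hat s$ built from comparisons. For $k\in T$, update
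> $$\mu_{kj}\leftarrow\mu_{kj}\Big(1+\frac1\Gamma\sum_{j'}\hat s(k,j,j')\,\mu_{kj'}\Big).$$
>    - Draw a new $c$ from the product distribution $\mu$, and halve $D$.
> 3. Return the index of the largest entry within distance $D$ of $c$.

The update keeps $\mu_k$ positive, and antisymmetry of $\hat s$ keeps its sum equal to one.

#### 3.1.1. Error estimate and computational cost

**Theorem 3.1.** *Let $\mathcal X$ be given in CP format, with $d$ rational factor matrices of size at most $n\times R$. A randomized algorithm returns, with probability at least $2/3$, an index $x$ such that*
$$|\mathcal X_x|\ge\exp(-L^C)\max_y|\mathcal X_y|.$$
*Its running time is $\exp(L^C)$ times a polynomial in the input length.*

The proof needs two further lemmas, proved in Appendices B and C. The first bounds the sum of the moduli of a tensor's entries by one value of its multilinear form.

**Lemma 3.2.** *Let $N,R\ge2$ and $K=\exp((\log_2RN)^C)$. A tensor $\mathcal T$ of any order $m$, with mode sizes at most $N$ and cut rank at most $R$, satisfies*
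$$\|\mathcal T\|_1\le2^mK\,\|\mathcal T\|_\square .$$

The second removes oscillation on one block of modes by contracting the others.

**Lemma 3.3.** *Let $\mathcal B$ be nonnegative, of order $d$ and cut rank at most $R$. Let $\pi_k$ be positive vectors. Let $\Omega_k$ be compact, convex, symmetric sets of real vectors satisfying $|\psi_k|\le\pi_k$ entrywise. Suppose that $\mathcal B(\pi)>0$ and*
$$\mathcal B(\pi+\psi)\le3\mathcal B(\pi)\qquad(\psi_k\in\Omega_k).$$
*Partition the modes into $b=\lceil2\log_2R\rceil$ blocks, let $t\ge1$, and put $W=(2t\log_2Rd)^C$. Then there are a block $T$, vectors $\phi_k\in\pi_k+\Omega_k$ for $k\in T$, and a tensor $\mathcal H$ on $T$, with these properties:*

- *$\mathcal H$ is a contraction of $\mathcal B$, multiplied in each mode by a diagonal unitary matrix.*
- *$\mathcal H(\phi)=1$.*
- *For $y_k\in\Omega_k$ and $j\le t$, the coefficient of $s^j$ in $\mathcal H(\phi+sy)$ has modulus at most $W^j$.*

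Note that $b,t,W\le L^C$, with $C$ independent of $C_1$.

*Proof of Theorem 3.1.* We may assume $\mathcal A\ne0$, and scale it so that $\max\mathcal A=1$. Consider one pass of the while loop. Suppose that it starts with an index $x$ satisfying
$$\operatorname{dist}(x,c)\le D,\qquad\mathcal A_x\ge e^{-\Gamma_0},\tag{3.1}$$
where $\Gamma_0+5\Lambda L\le\Gamma$. We show that, with probability at least $\exp(-L^C)$, it ends with (3.1) for $D/2$ and $\Gamma_0+5\Lambda L$. Initially $\Gamma_0=0$, and there are at most $L$ passes.

**1. A potential.** For positive product distributions define
$$J(\pi,\mu)=\sum_kJ_k,\qquad J_k=\sum_j(\pi_{kj}-\mu_{kj})\log\frac{\pi_{kj}}{\mu_{kj}},$$
$$\Psi(\mu)=\max_\pi\{\log\mathcal B(\pi)-\tau J(\pi,\mu)\}\le0 .$$
The maximum is attained at a positive $\pi$, because $J$ diverges at the boundary.

For the initial $\mu$, try $\pi_k=(1-1/d)\mathbf e_{x_k}+\mathbf 1/(dn)$. Then $\mathcal B(\pi)\ge e^{-\Gamma_0-2\Lambda}/4$ and $J\le2DL$, so
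$$\Psi(\mu)\ge-\Gamma_0-4\Lambda L>-\Gamma.\tag{3.2}$$

From now on, $\mu$ is any distribution satisfying (3.2), and $\pi$ attains $\Psi(\mu)$. Put $H_k=2-\pi_{kc_k}-\mu_{kc_k}$ and $H=\sum_kH_k$. We have $\tau J\le\Gamma$. Also $\mathcal B(\pi)\le\prod_k(1-\tau(1-\pi_{kc_k}))$, so $\tau\sum_k(1-\pi_{kc_k})\le\Gamma$. The scalar inequality $\mu\le3\pi+(\pi-\mu)\log(\pi/\mu)$ now gives
$$\tau J\le\Gamma,\qquad\tau H\le5\Gamma.\tag{3.3}$$

We need one Taylor estimate. Multiply the entries of either argument of $J$ by $1+\epsilon_{kj}$, where $|\epsilon_{kj}|\le1/2$. Then $J$ exceeds its first-order approximation by at most $2\sum\epsilon_{kj}^2(\pi_{kj}+\mu_{kj})$. If all $|\epsilon_{kj}|\le\epsilon(1-\pi_{kj})$, or all $|\epsilon_{kj}|\le\epsilon(1-\mu_{kj})$, this remainder is at most
$$6\epsilon^2H.\tag{3.4}$$

**2. Consequences of optimality.** Let $r_{kj}=\pi_{kj}/\mu_{kj}$ and $\theta_{kj}=\partial\log\mathcal B(\pi)/\partial\pi_{kj}\ge0$. Multilinearity gives $\theta_k^T\pi_k=1$, and stationarity gives
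$$\theta_{kj}=1+\tau\Big(\log r_{kj}+1-\frac1{r_{kj}}-\sum_i\pi_{ki}\log r_{ki}\Big).\tag{3.5}$$
The last sum is nonnegative and $\tau\ge1/d$. Hence $\theta_{kj}\ge0$ forces $r_{kj}\ge1/(2d)$.

Put $\rho=1/(23\sqrt\Gamma)$ and
$$\Omega_k=\{\psi_k\in\mathbb R^n:\ |\psi_k|\le\rho\pi_k,\ \theta_k^T\psi_k=0\}.$$
We check the hypothesis of Lemma 3.3. For $\psi_k\in\Omega_k$, let $\sigma_k=\mathbf 1^T\psi_k=(\mathbf 1-\theta_k)^T\psi_k$. Then $|\sigma_k|\le\rho$. By (3.5), also
$$|\sigma_k|\le2\rho\sum_j\pi_{kj}(\theta_{kj}-1)_+\le2\rho\tau\sum_{j:\,r_{kj}>1}(\pi_{kj}\log r_{kj}+\pi_{kj}-\mu_{kj})\le2\rho\tau(J_k+2H_k).$$

Compare $\pi$ with the distribution $\pi'_k=(\pi_k+\psi_k)/(1+\sigma_k)$. The relative changes are at most $4\rho(1-\pi_{kj})$. By stationarity, the first-order change of $\tau J$ is
$$\sum_k\theta_k^T(\pi_k'-\pi_k)=-\sum_k\frac{\sigma_k}{1+\sigma_k}.$$
Optimality of $\pi$ and (3.4) therefore give
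$$\log\frac{\mathcal B(\pi+\psi)}{\mathcal B(\pi)}\le\sum_k\Big(\log(1+\sigma_k)-\frac{\sigma_k}{1+\sigma_k}\Big)+96\rho^2\tau H .$$
Each summand is at most $2\sigma_k^2$. By (3.3), the right side is at most $524\rho^2\Gamma<1$, as required.

**3. A useful predictor exists.** Suppose that the total variation distances satisfy
$$\sum_k\operatorname{TV}(\pi_k,\mu_k)>D/8.\tag{3.6}$$
Let $g(r)=r+\log r$. For a comparison $e=(k,j,j')$ put
$$\Delta_e=\mu_{kj}\mu_{kj'}\big(g(r_{kj})-g(r_{kj'})\big),\qquad s(e)=\operatorname{sign}\Delta_e .$$
We ignore comparisons with $\Delta_e=0$. Let $\Delta_k$ be the sum of $|\Delta_e|$ at mode $k$. Since $|\Delta_e|\ge|\pi_{kj}\mu_{kj'}-\pi_{kj'}\mu_{kj}|$, we have $\Delta_k\ge\operatorname{TV}(\pi_k,\mu_k)$.

For the rest of this step, suppress $k$ and name the two values so that $r_j>r_{j'}$. Use $z\le(1+z)(1-e^{-z})$ with $z=\log(r_j/r_{j'})$, together with $r_{j'}\ge1/(2d)$. This yields
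$$g(r_j)-g(r_{j'})\le2L(1+r_j)(1-r_{j'}/r_j).$$
In particular $\Delta_k\le4L$. Equation (3.5) gives $\theta_j-\theta_{j'}\ge\tau(1/r_{j'}-1/r_j)>0$. Hence
$$|\Delta_e|\le\frac{2L}\tau\,\omega_e(\theta_j-\theta_{j'}),\qquad\omega_e:=\pi_{j'}(\mu_j+\pi_j)\le\pi_j(\mu_{j'}+\pi_{j'}).\tag{3.7}$$

Since $D\ge\Lambda$, Chernoff's inequality shows that with probability at least $1/2$ every block satisfies
$$\Delta_T:=\sum_{k\in T}\Delta_k\ge D/(16b).$$
Fix such a partition and take $T,\phi,\mathcal H$ from Lemma 3.3. We apply Lemma 2.1 with $\mathcal D(e)=|\Delta_e|/\Delta_T$ on the comparisons in $T$. The diagonal unitary factors in $\mathcal H$ rotate the spaces $V_S$. They do not change feasibility, because $P$ and $Q$ are diagonal.

*Hypothesis 1.* Each mode has probability at most $64bL/\Lambda$, which is small enough when $C_1$ is large.

*Hypothesis 2.* Define
$$u_e=\frac{\mathbf e_j}{\theta_j}-\phi_k,\qquad v_e=\frac{(\theta_{j'}/\theta_j)\mathbf e_j-\mathbf e_{j'}}{\theta_j-\theta_{j'}} .$$
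Then $\mathbf e_j=\theta_j(\phi_k+u_e)$ and $\mathbf e_{j'}=\theta_{j'}(\phi_k+u_e)-(\theta_j-\theta_{j'})v_e$. The matrices $P$ and $s(e)Q$ are $\mathbf e_j\mathbf e_j^T\pm\mathbf e_{j'}\mathbf e_{j'}^T$. On expanding, the coefficient of $\phi_k\phi_k^T$ is $\theta_j^2\pm\theta_{j'}^2>0$. No other coefficient is larger in modulus.

*Hypothesis 3.* Both $u_e$ and $v_e$ are orthogonal to $\theta_k$. Entrywise,
$$(\theta_j-\theta_{j'})|u_e|\le\mathbf e_j+\theta_j\phi_k,\qquad(\theta_j-\theta_{j'})|v_e|\le\mathbf e_j+\mathbf e_{j'} .$$
Summing over the comparisons at mode $k$, (3.7) gives $\sum_e\omega_e(\mathbf e_j+\mathbf e_{j'})\le2\pi_k$ and $\sum_e\omega_e\theta_j\le2$. Also $\phi_k\le2\pi_k$. So for real $|z_e|\le1$ and $w\in\{u,v\}$,
$$\sum_{e\text{ at }k}z_e\mathcal D(e)w_e\in\gamma\Omega_k,\qquad\gamma=\frac{12L}{\rho\tau\Delta_T}\le\frac{CbL^2}{\sqrt\Lambda}.\tag{3.8}$$

Fix $m\le t$ and letters $w^1,\dots,w^m$. Split $T$ into groups $G_1,\dots,G_m$, and form
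$$\mathcal T_{e_1\dots e_m}=\mathcal D(e_1)\cdots\mathcal D(e_m)\,\mathcal H[w^1_{e_1},\dots,w^m_{e_m}],$$
where $e_l$ runs over the comparisons in $G_l$. This tensor has cut rank at most $R$ and mode sizes at most $dn^2$.

Let $\mathcal H_m$ be the part of $y\mapsto\mathcal H(\phi+y)$ that is homogeneous of degree $m$. By (3.8), each value of $\mathcal T$ on real vectors bounded by one has the form
$$\gamma^m\,\mathbb E_\epsilon\Big[\epsilon_1\cdots\epsilon_m\,\mathcal H_m\Big(\sum_l\epsilon_ly^l\Big)\Big].$$
Here the $\epsilon_l$ are independent random signs, and $y^l\in\prod_k\Omega_k$ is supported on $G_l$. Splitting complex vectors into real and imaginary parts gives $\|\mathcal T\|_\square\le(2\gamma W)^m$. Lemma 3.2 then gives $\|\mathcal T\|_1\le K(4\gamma W)^m$.

Under a random splitting, $m$ distinct modes fall into their prescribed groups with probability $m^{-m}$. The expectation in hypothesis 3 is thus at most $K(4\gamma Wt)^m$. For large $C_1$ we have $\gamma\le1/(256Wt^3)$, which proves that hypothesis.

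Some predictor therefore errs with probability at most $1/4$. For it,
$$\sum_{e\text{ in }T}\hat s(e)\Delta_e\ge\Delta_T/2\ge D/(32b).\tag{3.9}$$
There are at most $t(2dn^2)^t$ predictors. So a repetition makes choices satisfying (3.9) with probability at least $\exp(-L^C)$.

**4. Progress.** We have $\partial J/\partial\mu_{kj}=1-g(r_{kj})$. The first-order change of $J$ under the update is therefore $-\Gamma^{-1}\sum_e\hat s(e)\Delta_e$. The relative changes are at most $(1-\mu_{kj})/\Gamma$. Keeping $\pi$ fixed and using (3.3), (3.4) and (3.9), we find that $\Psi$ increases by at least
$$\frac{\Lambda}{32b\Gamma}-\frac{30}\Gamma\ge\frac1\Gamma .$$
Fewer than $\Gamma^2$ such increases are possible. Hence, with probability at least $\exp(-L^C)$, the inner loop makes only such updates and stops when (3.6) first fails.

**5. Rounding.** Couple $x\sim\pi$ with the new $c\sim\mu$, optimally and independently in each mode. Their mean distance is at most $D/8$. By Chernoff's inequality, it exceeds $D/2$ with probability at most $e^{-D/4}\le e^{-2\Gamma}$.

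Since $\mathbb E\mathcal A_x\ge e^{\Psi(\mu)}$ and $\mathcal A\le1$, we have $\mathcal A_x\ge e^{\Psi(\mu)}/2$ with probability at least $e^{-\Gamma}/2$. By (3.2), the new $c$ satisfies the required version of (3.1) with probability at least $e^{-\Gamma}/4$.

**6. Cost.** One trial returns an entry at least $e^{-\Gamma}$ with probability at least $\exp(-L^C)$. Run $\exp(L^C)$ trials and keep the best.

Evaluating a predictor requires at most $3^t$ rational linear programs, each with at most $2^t$ constraints. An update roughly doubles the bit length of $\mu$, which therefore stays below $\exp(L^C)$. The final search visits at most $(dn)^{8\Gamma}$ entries. This gives the stated running time. ∎

### 3.2. Converting an existing CP decomposition

Let $M=B(Z_1\odot\cdots\odot Z_d)^T$, where $\odot$ is the Khatri–Rao product. Each single-mode unfolding of a CP tensor has this form. For any subspace $S$, the squared distances $\operatorname{dist}(M_x,S)^2$ of the columns form a nonnegative tensor with $R^2$ CP terms. Theorem 3.1 therefore finds a column whose squared distance from the span of given columns is within a factor $\kappa=\exp(L^C)$ of the largest. We call such a column *far*.

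> **Algorithm 2. Strong RRQR pivots.**
>
> 1. Choose $r$ columns in turn, each far from the span of its predecessors.
> 2. For each chosen column, find a column far from the span of the other $r-1$.
> 3. If one of these replacements at least doubles the squared volume, make it and return to step 2. Otherwise stop.

**Theorem 3.4.** *Let $B$ and the $n\times R$ matrices $Z_k$ be rational, and let $1\le r\le\operatorname{rank}M$. With probability at least $2/3$, Algorithm 2 finds $r$ columns that are $f$-dominant for $f=\exp(L^C)$. Its running time is $\exp(L^C)$ times a polynomial in the input length. The columns satisfy (2.2), and their span $S_0$ satisfies*
$$\max_x\operatorname{dist}(M_x,S_0)\le f(r+1)\min_{\dim S\le r}\max_x\operatorname{dist}(M_x,S).$$

*Proof.* Suppose first that all searches succeed. At the $i$th choice in step 1, some column has squared distance at least $\sigma_i(M)^2/n^d$. No $r$ columns have squared volume above $\prod_{i\le r}\sigma_i(M)^2$. So there are at most $r\log_2(\kappa n^d)$ replacements. At termination the columns are $\sqrt{2\kappa}$-dominant. We abort beyond that number of replacements, and repeat each search enough times for a union bound.

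Let $\varepsilon$ be the minimum on the right side, attained at $S$. Add any column $M_x$ to the chosen ones. Some combination of these $r+1$ columns is orthogonal to $S$ and has largest coefficient of modulus one. Its norm is at most $(r+1)\varepsilon$, so one column is that close to the span of the others. By dominance, their total volume is at most $f(r+1)\varepsilon$ times the volume of the chosen columns. The ratio of these two volumes is $\operatorname{dist}(M_x,S_0)$. ∎

**Corollary 3.5.** *Let $\mathcal Y\ne0$ be a rational CP tensor with $R$ terms, and let $r_k$ be the rank of its mode-$k$ unfolding. With the time, probability and tolerance of Theorem 3.4, one can select $r_k$ fiber positions in each mode with the following property. For every tensor $\mathcal X$ of the same size, let $C_k$ contain its fibers at those positions. Then:*

1. *Each mode-$k$ fiber of $\mathcal X$ is within $(1+r_kf)\|\mathcal X-\mathcal Y\|_\infty$, entrywise, of a combination of the columns of $C_k$ with coefficients bounded by $f$.*
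2. *With $\mathcal G=\mathcal X\times_1C_1^\dagger\cdots\times_dC_d^\dagger$,*
$$\|\mathcal X-\mathcal G\times_1C_1\cdots\times_dC_d\|_F^2\le\sum_k\big(1+f^2r_k(n^{d-1}-r_k)\big)\|\mathcal X-\mathcal Y\|_F^2 .$$

*Proof.* Apply Theorem 3.4 to each unfolding of $\mathcal Y$, with failure probability reduced to $1/(3d)$. This gives $Y_{(k)}=Y_{(k)}P_kF_k^*$, where $P_k$ selects columns, $F_k^*P_k=I$, and the entries of $F_k$ are bounded by $f$. Hence
$$X_{(k)}-C_kF_k^*=(X_{(k)}-Y_{(k)})(I-P_kF_k^*),$$
which proves the first claim.

Next, $\|I-P_kF_k^*\|_2^2\le1+f^2r_k(n^{d-1}-r_k)$. By [16, Theorem 5.1], the squared error in the second claim is at most $\sum_k\|(I-C_kC_k^\dagger)X_{(k)}\|_F^2$. The $k$th term is at most $\|X_{(k)}-C_kF_k^*\|_F^2$. ∎

The second claim is the conversion bound of [1] with our tolerance $f$. The first holds uniformly over all $n^{d-1}$ fibers, with no factor exponential in $d$. The running time covers the selection, and does not cover forming a dense core.

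### 3.3. Limits of approximation

**Proposition 3.6.** *It is NP-hard to find an entry whose modulus is within any fixed constant factor of the largest in a CP tensor. For tensor trains of order $d$ and ranks at most $d$, it is NP-hard within a factor $2^{d^{1-\epsilon}}$, for every fixed $\epsilon>0$. Both statements hold for $n=2$.*

*Proof.* This is standard gap amplification. Take a 3-CNF formula with $m$ clauses and $v$ variables, and let $s(x)$ be the fraction of clauses that $x$ satisfies. This tensor has $m+1$ CP terms. It is NP-hard to distinguish $\max s=1$ from $\max s\le0.9$ [17]. A fixed entrywise power of $s$ proves the first claim.

The outer product of $p$ copies of $s$ is a tensor train of order $pv$ and ranks at most $m+1$. Its maximum is $1$ if the formula is satisfiable, and at most $e^{-p/m}$ otherwise. Take $p$ to be a sufficiently large fixed power of $mv$. ∎

Taking a matrix with one row and $r=1$ gives the same limits for $f$-dominant pivots. In particular, Theorem 3.4 cannot extend to tensor trains unless NP has randomized quasi-polynomial algorithms.

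## 4. Conclusions

For rational CP input, the pivots needed by HOID can be found in randomized quasi-polynomial time with quasi-polynomial tolerance, however severe the cancellation between terms. We have not optimized the exponents, and we do not propose Algorithm 1 for practical use. Whether polynomial time and polynomial tolerance are possible remains open.

## References

1. A. K. Saibaba, HOID: Higher order interpolatory decomposition for tensors based on Tucker representation, *SIAM J. Matrix Anal. Appl.* 37 (2016).
2. M. Gu and S. C. Eisenstat, Efficient algorithms for computing a strong rank-revealing QR factorization, *SIAM J. Sci. Comput.* 17 (1996).
3. A. Cortinovis and D. Kressner, Low-rank approximation in the Frobenius norm by column and row subset selection, *SIAM J. Matrix Anal. Appl.* 41 (2020).
4. V. Bharadwaj, O. A. Malik, R. Murray, L. Grigori, A. Buluç and J. Demmel, Fast exact leverage score sampling from Khatri–Rao products with applications to tensor decomposition, *NeurIPS* (2023).
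5. Y. Zhang, M. Fornace and M. Lindsey, Fast and accurate interpolative decompositions for general, sparse, and structured tensors, arXiv:2503.18921.
6. I. Fakih, L. Grigori and K. Pierce, Accelerating the canonical polyadic alternating least squares optimization via a randomized interpolative decomposition, arXiv:2607.22194.
7. M. J. Reynolds, G. Beylkin and A. Doostan, Optimization via separated representations and the canonical tensor decomposition, *J. Comput. Phys.* 348 (2017).
8. M. Espig, W. Hackbusch, A. Litvinenko, H. G. Matthies and E. Zander, Iterative algorithms for the post-processing of high-dimensional data, *J. Comput. Phys.* 410 (2020).
9. N. D. Sidiropoulos, P. A. Karakasis and A. Konar, Minimizing low-rank models of high-order tensors: hardness, span, tight relaxation, and applications, *IEEE Trans. Signal Process.* 72 (2024).
10. B. Awerbuch and R. Kleinberg, Online linear optimization and adaptive routing, *J. Comput. System Sci.* 74 (2008).
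11. J. Forster, A linear lower bound on the unbounded error probabilistic communication complexity, *J. Comput. System Sci.* 65 (2002).
12. N. Littlestone, Learning quickly when irrelevant attributes abound, *Machine Learning* 2 (1988).
13. A. W. Harrow and A. Montanaro, Testing product states, quantum Merlin–Arthur games and tensor optimization, *J. ACM* 60 (2013).
14. S. Arora, E. Hazan and S. Kale, The multiplicative weights update method, *Theory Comput.* 8 (2012).
15. R. Eldan, Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation, *Probab. Theory Related Fields* 176 (2020).
16. N. Vannieuwenhoven, R. Vandebril and K. Meerbergen, A new truncation strategy for the higher-order singular value decomposition, *SIAM J. Sci. Comput.* 34 (2012).
17. J. Håstad, Some optimal inapproximability results, *J. ACM* 48 (2001).

## Appendix A. Proof of Lemma 2.1

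Auxiliary notation in each appendix is local to it.

**1. Few sign vectors are admissible.** Forster's theorem [11] states that a real matrix with sign pattern $S\in\{\pm1\}^{p\times p'}$ has rank at least $\sqrt{pp'}/\|S\|_2$.

Suppose there are $p$ feasible vectors on $I$, and choose a matrix $X$ for each. The traces in (2.3) form a $p\times2^{|I|}$ matrix of rank at most $R^2$. Its sign pattern has orthogonal rows, and hence norm $2^{|I|/2}$. So $p\le R^4$. There are consequently at most $R^4(2t+1)^a$ admissible vectors.

**2. The true signs are usually admissible.** Draw $t$ independent tests. A *word* $w$ selects one of $\phi,u,v$ at each position. Let $|w|$ count the letters other than $\phi$, and let $\mathcal H[w]$ be the corresponding value of $\mathcal H$. Hypothesis 3 gives
$$\mathbb E\sum_w(16t)^{|w|}|\mathcal H[w]|\le K\Big(1+\frac1{2t}\Big)^t\le2K .$$
With probability at least $1-\delta$, the modes are distinct and this sum is at most $4K/\delta$. Assume that this happens.

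Choose $w^*$ maximizing $(8t)^{|w|}|\mathcal H[w]|$. The maximum is at least one, so $|w^*|\le a$. Let $I$ be the set of positions where $w^*$ has the letter $\phi$. Contract $\mathcal H$ according to $w^*$ at the other positions, and with $\phi$ at all untested modes. After scaling, we obtain $h\in V_S$, where $S$ consists of the modes of $I$, such that
$$h(\phi)=1,\qquad|h[w]|\le(8t)^{-|w|}\quad\text{for every word on }I.$$

Take $X=hh^*$. By hypothesis 2, the left side of (2.3) for the true signs is a positive multiple of $1+\epsilon$, where
$$|\epsilon|\le\Big(1+\frac1{4t}\Big)^{2t}-1<1.$$
The true signs are therefore admissible.

**3. Halving.** Predict the $t$ signs in order by majority. When the true vector is admissible, each mistake at least halves the number of consistent vectors. So there are at most $4\log_2R+a\log_2(2t+1)\le\delta t$ mistakes. Some position therefore has error probability at most $2\delta$. Since the tests are independent, we can fix the other tests without increasing this probability. ∎

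## Appendix B. Proof of Lemma 3.2

We begin with a Euclidean estimate for modes of size two.

**Lemma B.1.** *If $h\in(\mathbb C^2)^{\otimes q}$ has cut rank at most $R$, there are Euclidean unit vectors $z_k$ with*
$$|h(z)|\ge\exp(-C\log R\log^2(2q))\,\|h\|_F .$$

*Proof.* Let $\|h\|_F=1$, and let $\rho_U$ be the Gram matrix of the rows of the unfolding with row modes $U$. Let $\Pi_k$ symmetrize the two copies of mode $k$ in $h\otimes h$. Define a random set $Y$ by
$$\Pr(Y=U)=\Big\|\prod_{k\in U}(I-\Pi_k)\prod_{k\notin U}\Pi_k\,(h\otimes h)\Big\|^2 .$$
Expanding the symmetrizers, as in [13], gives
$$Z(A):=\Pr(Y\cap A=\emptyset)=2^{-|A|}\sum_{U\subseteq A}\operatorname{tr}\rho_U^2\ge1/R .$$

Put $\ell=2\log R$ and start with $A=\emptyset$. While $\mathbb E(|Y|\mid Y\cap A=\emptyset)>\ell$, add to $A$ a mode whose conditional probability of lying in $Y$ exceeds $\ell/q$. Each addition multiplies $Z(A)$ by at most $e^{-\ell/q}$. So the process stops with $|A|\le q/2$. Let $B$ be the complement of $A$.

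We have $\Pi_k=3\int(aa^*)^{\otimes2}\,da$, for the uniform probability measure on unit vectors. Contract $h$ with vectors $\bar a_k$, $k\in A$, to obtain $h_a$. Give $a$ the probability density $3^{|A|}\|h_a\|^4/Z(A)$, and put $v=h_a/\|h_a\|$. Then
$$\mathbb E\sum_{k\in B}\tfrac12\big(1-\operatorname{tr}\rho_k(v)^2\big)=\mathbb E(|Y|\mid Y\cap A=\emptyset)\le\ell .$$
Since $\prod_{k\in A}\Pi_k\preceq I$, we also have $\mathbb E\,vv^*\preceq\rho_B/Z(A)$. Hence $\mathbb E\,v^*\rho_B^\dagger v\le R^2$. Choose $v$ satisfying both scalar bounds with an extra factor three.

Expand $v$ in the product of the eigenbases of its single-mode Gram matrices. Under the distribution given by the squared coefficients, the mean number of non-leading eigenvectors is at most $6\ell$. Half of the mass therefore lies on at most $(q+1)^{12\ell}$ basis vectors. One of them, $w$, satisfies
$$\tfrac12(q+1)^{-12\ell}\le|w^*v|^2\le3R^2\,w^*\rho_Bw .$$
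The last inequality is Cauchy–Schwarz, since $v$ lies in the range of $\rho_B$.

Contracting $h$ with $\bar w$ leaves a tensor on $A$ of squared norm $w^*\rho_Bw$. Repeat the argument at most $1+\log_2q$ times. ∎

*Proof of Lemma 3.2.* Pad the modes to a common size $N$ that is a power of two, and put $\ell=\log_2(RN)$. We halve every mode $\log_2N$ times.

Write the index of a mode awaiting halving as $(i_k,x_k)$, with $x_k=\pm1$. A *merge* sums out $x_k$ against a vector $z_k(i_k)\in\mathbb C^2$ with entries bounded by one. A merge increases neither the cut rank nor $\|\cdot\|_\square$.

Let $\eta$ be the reciprocal of an integer of size $C\ell^3$, and put $\delta=\eta^2$. Let $K_0$ be the factor in Lemma B.1 for $2q$ modes, and define $t$ by (2.4) with $K_0$ and $\delta$. Both $t$ and $\log K_0$ are polynomial in $\ell$ and $\log q$. We can therefore choose $q\le\ell^C$ exceeding any prescribed polynomial in $\ell$, $t$ and $\log K_0$. Put $m_0=16q^2/\eta^3$.

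For a full multi-index $i$, let $F_i(x)=\mathcal T_{(i,x)}$, where $x$ ranges over the signs of the waiting modes. Define
$$\mathcal N(F)=\max_{\lambda\text{ real}}e^{-\|\lambda\|_2^2/(2\eta)}\sum_x|F(x)|e^{\lambda^Tx},\qquad\mathcal N(\mathcal T)=\sum_i\mathcal N(F_i).$$
With $m'$ waiting modes, $\|\mathcal T\|_1\le\mathcal N(\mathcal T)\le e^{\eta m'/2}\|\mathcal T\|_1$.

*Claim.* If $m'\ge m_0$, at least $q/2$ modes can be merged while $\mathcal N$ decreases by at most a factor $\exp(C\eta^{1/3}q)$.

Apply the claim until fewer than $m_0$ modes wait. In each remaining mode, keep the better half. One round of halving then costs at most $4^{m_0}\exp(C\eta^{1/3}m)$ in $\|\cdot\|_1$. After at most $\ell$ rounds a scalar remains, and its modulus is at most the original $\|\mathcal T\|_\square$. By the choice of $\eta$, the total loss is at most $4^{m_0\ell}2^m$. It remains to prove the claim.

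**1. A nearly independent set of modes.** Fix $F=F_i\ne0$ and a maximizing $\lambda$. Let $p(x)=|F(x)|e^{\lambda^Tx}/Z$ be the resulting probability distribution. Optimality gives $\lambda=\eta\,\mathbb E_px$ and
$$\mathbb E_p\,e^{u^T(x-\mathbb E_px)}\le e^{\|u\|_2^2/(2\eta)}\qquad\text{for all real }u.\tag{B.1}$$
Let $p_k$ be the marginals, and put $\nu_k=(1-2\eta)p_k+\eta$. Let $\xi_k(x_k)$ have mean zero and variance one under $\nu_k$. Then $|\xi_k|\le\eta^{-1/2}$ and $(\mathbb E_p\xi_k)^2\le2\eta$.

Include each waiting mode in a set $G$ independently with probability $q/m'$. Put
$$\Xi(G)=\sum_{U\subseteq G}4^{|U|}\Big(\mathbb E_p\prod_{k\in U}\xi_k\Big)^2 .$$
For independent $x,x'\sim p$, applying (B.1) first to $x$ and then to $x'$ gives
$$\mathbb E\,\Xi(G)\le\mathbb E\exp\Big(\frac{4q}{m'}\sum_k\xi_k(x_k)\xi_k(x'_k)\Big)\le e^{8\eta q+1}.$$
We can thus fix $G$, with $q/2\le|G|\le2q$, such that $\Xi(G)\le e^{9\eta q}$ for indices $i$ carrying half of $\mathcal N(\mathcal T)$. From now on consider only these indices.

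Put $\tilde F(x)=F(x)\exp(\sum_{k\notin G}\lambda_kx_k)/Z$. Its modulus is within a factor $e^{2\eta q}$ of $p$. For vectors $z=(z_k)_{k\in G}$, we have
$$\mathcal N(F(z,\cdot))\ge\mathcal N(F)\,\|\tilde F(z,\cdot)\|_1 .\tag{B.2}$$
Write $\|\cdot\|_\nu$ for the norm of $L_2(\nu_k)$. Expand each $|z_k|$ in the basis $1,\xi_k$ and apply Cauchy–Schwarz. This gives
$$\|\tilde F(z,\cdot)\|_1\le e^{C\eta q}\prod_{k\in G}\Big(\|z_k\|_\nu^2-\tfrac34\operatorname{Var}_\nu|z_k|\Big)^{1/2}.\tag{B.3}$$

**2. Good vectors for each index $i$.** Apply (2.1) to the span of the vectors $\tilde F(x_G,\cdot)$, viewed as functions on the unit ball of $\ell_\infty$. We obtain $\sigma$ with $\|\sigma\|_\infty\le1$ such that $h=\tilde F(\cdot,\sigma)$ has $\|h\|_1\ge e^{-2\eta q}/R$. With $\nu=\bigotimes_{k\in G}\nu_k$, we have $\|h/\sqrt\nu\|_F\ge\|h\|_1$.

Lemma B.1 now gives vectors with $\|z_k\|_\nu=1$ and
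$$\|\tilde F(z,\cdot)\|_1\ge|h(z)|\ge\|h/\sqrt\nu\|_F/K_0\ge e^{-C\eta q}.\tag{B.4}$$
Comparing with (B.3) gives $\sum_k\operatorname{Var}_\nu|z_k|\le C\eta q$. Hence
$$\sum_{k\in G}\big\||z_k|-1\big\|_\nu\le C\sqrt\eta\,q.\tag{B.5}$$

**3. Making the vectors depend on one index.** So far $z_k$ depends on all of $i$, whereas a merge may depend only on $i_k$. Complete $z_k$ to an orthonormal basis $z_k,z_k^\perp$ of $L_2(\nu_k)$. The dual basis is $g_k=\nu_k\bar z_k$, $g_k^\perp=\nu_k\bar z_k^\perp$, with entrywise products. Both vectors have squared Euclidean norm between $\eta$ and $1$.

Let $S_1,S_2,S_3$ be the Pauli matrices, and put $\beta_{kl}=g_k^*S_lg_k/\|g_k\|_2^2$. These three coordinates determine $g_k/\|g_k\|_2$ up to a phase, with Lipschitz dependence.

Consider the tests $(k,I,S_l-cI)$, where $k\in G$ and $c\in[-1,1]\cap\delta\mathbb Z$. Give each the sign of $\beta_{kl}-c$. Let $\mathcal D$ be uniform on those with $|\beta_{kl}-c|\ge\delta$. We apply Lemma 2.1 with
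$$\mathcal H=h/h(z),\qquad\phi=z,\qquad u_e=\frac{2}{\delta\eta}z_k^\perp,\qquad v_e=0 .$$
For $V_S$, take the column space of the rows $(i_S,x_S)$ of the $S$-unfolding of $\mathcal T$, as $x_S$ varies. This space depends only on $i_S$.

Each mode has probability at most $4/q$, which gives hypothesis 1. Hypothesis 2 follows by expanding in the basis $g_k,g_k^\perp$: the leading entry has modulus at least $\delta\eta$, and the others at most $2$. By (B.4) and Parseval's identity, the squared values of $\mathcal H$ on the product basis sum to at most $K_0^2$. The expectation in hypothesis 3 is therefore at most
$$K_0\Big(\frac{4\sqrt t}{\delta\eta\sqrt q}\Big)^j\le K_0(64t^2)^{-j}.$$

So each $i$ has a predictor with error at most $2\delta$. Its output at mode $k$ is determined by its description, the indices $i_{k'}$ at its $t-1$ fixed modes, and $i_k$. The first two items have at most $t(CqN/\delta)^t\le e^{\eta q}$ possible values. Fix values shared by a set $\mathcal I$ of indices carrying at least $e^{-\eta q}\mathcal N(\mathcal T)/2$.

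Averaging the predicted signs over $c$ gives functions $\hat\beta_{kl}(i_k)$ such that
$$\sum_{k,l}|\hat\beta_{kl}-\beta_{kl}|\le C\delta q\qquad(i\in\mathcal I).$$
Let $\hat g_k(i_k)$ be a unit vector whose three coordinates are nearest to these estimates. Let $z_k^\circ(i_k)$ consist of the conjugate phases of its entries, taking the phase of zero to be one.

We may multiply each $z_k$ by a phase without affecting (B.4) or (B.5). Use the inequalities
$$|u|\,|\operatorname{phase}u-\operatorname{phase}v|\le2|u-v|,\qquad|g_k|/\|g_k\|_2\ge\eta|z_k| .$$
Together with (B.5), they give
$$\sum_{k\in G}\|z_k-z_k^\circ\|_\nu\le C(\sqrt\eta+\delta/\eta)q\le C\sqrt\eta\,q\qquad(i\in\mathcal I).$$

**4. Absorbing the errors.** Put $\varphi(s)=\tilde F(z^\circ+s(z-z^\circ),\cdot)$. By (B.3), $\|\varphi(s)\|_1\le e^{C\sqrt\eta q}$ for $|s|\le2$. By (B.4), $\|\varphi(1)\|_1\ge e^{-C\eta q}$.

Compose $\varphi$ with a functional that norms $\varphi(1)$, and apply Hadamard's three-circles theorem. We obtain $s$ with $|s|=\eta^2$ and
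$$\|\varphi(s)\|_1\ge\exp\big(-C\sqrt\eta\log(1/\eta)\,q\big)\ge\exp(-C\eta^{1/3}q).$$
Every entry of $s(z_k-z_k^\circ)$ has modulus at most $\eta$.

Now choose a merge independently at each $k\in G$. Use $z_k^\circ(i_k)$, the constant vector $(1,0)$, or the constant vector $(0,1)$, with probabilities proportional to $1,\eta,\eta$. This distribution does not depend on $i$. By multilinearity,
$$\|\varphi(s)\|_1\le(1+2\eta)^{|G|}\,\mathbb E\|\tilde F(\text{merge},\cdot)\|_1 .$$
Apply (B.2) and sum over $\mathcal I$. Some choice of merges proves the claim. ∎

## Appendix C. Proof of Lemma 3.3

Scale so that $\mathcal B(\pi)=1$. Let $E_\varrho$ consist of the points whose $k$th vector is $\zeta_k(\pi_k+\psi_k)$, where $\psi_k\in\varrho\Omega_k$ and $\zeta_k$ is diagonal unitary. For a tensor $g$ on some of the modes, put $\|g\|_{(\varrho)}=\max_{E_\varrho}|g|$. Nonnegativity gives $\|\mathcal B\|_{(1)}\le3$.

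A *filter* on a group of modes integrates over $E_1$ against a complex measure of total variation at most one. It is a contraction, and it does not increase $\|\cdot\|_{(1)}$.

For an integer $M$, put
$$r=\frac1{4bM},\qquad B=\frac{(2M+2)^2}r,\qquad B_1=2d^2B,\qquad\varepsilon=2B_1^{-(t+3)^2}.$$
Choose $M\le(2t\log_2Rd)^C$ such that $M\ge t+3$ and $2^M\ge48R^2\varepsilon^{-b}$. This is possible because $\log(1/\varepsilon)$ is only logarithmic in $M$.

Let $\chi(s)=(1-s^2/r^2)_+^{M+1}$. It has $M$ continuous derivatives. Markov's polynomial inequality gives $|\chi^{(j)}|\le B^j$ for $j\le M$.

Suppose that the lemma fails for the blocks $T_1,\dots,T_b$. We construct a nonsingular matrix that contradicts the cut rank.

**1. The induction.** At level $l$ we have subsets $A_i\subseteq T_i$ for $i\le l$, and at least $(3/2)^l$ *nodes*. Each node has a row filter on $\bigcup_{i\le l}A_i$ and a column filter on $\bigcup_{i\le l}(T_i\setminus A_i)$. Let $g_{vv'}$ be $\mathcal B$ contracted with the row filter of $v$ and the column filter of $v'$. We require
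$$\|g_{vv}\|_{(l/(4b))}\ge\varepsilon^l,\qquad\|g_{vv'}\|_{(1)}\le\frac{\varepsilon^b}{2R}\quad(v\ne v').\tag{C.1}$$

Level zero has one node. At level $b$ there are more than $R$ nodes, and the $g_{vv'}$ are scalars. Any $R+1$ nodes give a strictly diagonally dominant matrix that factors through one unfolding of $\mathcal B$. This is the desired contradiction. It remains to pass from level $l<b$ to level $l+1$.

Fix a node, and write $g=g_{vv}$ and $T=T_{l+1}$. Since $2^M\varepsilon^b>3$, there is a radius $\varrho$ with
$$\frac l{4b}\le\varrho\le\frac{l+1}{4b}-r,\qquad\|g\|_{(\varrho+r)}\le2\|g\|_{(\varrho)} .$$
Let $(\zeta_k\phi_k)_k$ attain $\|g\|_{(\varrho)}$. Fix the modes outside $T$ at this point, absorb the $\zeta_k$ on $T$, and divide by the value of $g$ at the point. This gives a tensor $\mathcal H$ with $\mathcal H(\phi)=1$, and $|\mathcal H(\phi+\psi)|\le2$ for $\psi_k\in r\Omega_k$.

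The entries of $\phi$ are positive, and changing their phases cannot increase $|\mathcal H|$. Hence the gradient of $\mathcal H$ at $\phi$ is real. By our supposition, some direction $y$ violates the coefficient bound of the lemma.

**2. Two separated frequencies.** For $A\subseteq T$, define
$$F_A(\omega,\omega')=\iint\chi(s)\chi(s')\,\mathcal H(\phi+sy_A+s'y_{T\setminus A})\,e^{-i\omega s-i\omega's'}\,ds\,ds' .$$
We have $|F_A|\le2$. The polynomial in the integrand has degree at most $d$. Markov's inequality and integration by parts give
$$|F_A(\omega,\omega')|\le\varepsilon\Big(\frac{B_2}{\max(|\omega|,|\omega'|)}\Big)^{t+3},\qquad B_2=B_1^{t+4}.\tag{C.2}$$
Note that $\varepsilon B_2^{t+2}\le1$.

We claim that, for every $A$, the set $\{|F_A|\ge\varepsilon\}$ contains two points more than $18B$ apart in the maximum norm. Suppose not. Then the set lies within $18B$ of a point $(\omega_0,\omega_0')$ of norm at most $B_2$. Put $\varpi=\omega_0+\omega_0'$ and
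$$\Phi(s)=\chi(s)^2\,\mathcal H(\phi+sy)\,e^{-i\varpi s}.$$
Apply Fourier inversion on the diagonal $s=s'$. For $j\le t$,
$$|\Phi^{(j)}(0)|\le\iint|\omega+\omega'-\varpi|^j\,|F_A|\,d\omega\,d\omega'\le(CB)^{j+2}.$$
Here the square about $(\omega_0,\omega_0')$ gives the main term. By (C.2), the rest contributes at most $C4^j\varepsilon B_2^{j+2}$.

Because the gradient of $\mathcal H$ is real, $|\varpi|\le|\Phi'(0)|\le(CB)^3$. Thus $\Phi(s)$, $e^{i\varpi s}$ and $\chi(s)^{-2}$ each have constant term one and $j$th Taylor coefficient at most $(CB)^{3j}$, for $j\le t$. Their product $\mathcal H(\phi+sy)$ obeys the same bound with a larger $C$. This contradicts the choice of $y$, provided the constant in $W$ is large enough.

**3. The two halves see the same frequency.** The integral defining $F_A$ applies one filter on $A$ and another on $T\setminus A$. Apply these filters to $g$, leaving the later blocks free, and call the result $G_A(\omega,\omega')$. We claim that, for uniformly random $A$, with probability at least $3/4$,
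$$\|G_A(\omega,\omega')\|_{(1)}\le\frac{\varepsilon^b}{2R}\qquad\text{whenever }|\omega-\omega'|\ge6B.\tag{C.3}$$

Fix a point $z\in E_1$ on the later blocks. Encode $A$ by independent signs $\alpha_k$, and write $s=u+w$, $s'=u-w$. The value being integrated is
$$g\big((\zeta_k(\phi_k+uy_k+w\alpha_ky_k))_{k\in T},\,z\big)=\sum_jw^jg_j(\alpha).$$
Each $g_j$ is multilinear and homogeneous of degree $j$ in $\alpha$, so these functions are orthogonal. The sum is bounded by $3$ at $w=1/2$. Hence $\|g_j\|_{L_2}\le3\cdot2^j$, and the sum has $L_2$ norm at most $6$ for complex $|w|\le1/4$. By Cauchy's estimate, its $j$th derivative in $w$ has $L_2$ norm at most $6B^j$, for $|w|\le r$ and $j\le M$.

Integrate by parts $M$ times with the operator $\partial_s-\partial_{s'}$. Leibniz's rule gives
$$\mathbb E\sup_{|\omega-\omega'|\ge6B}|G_A(\omega,\omega')(z)|\le\frac{6(3B)^M}{(6B)^M}=6\cdot2^{-M}.$$
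All the tensors $G_A(\omega,\omega')$ lie in one space of dimension at most $R$. By (2.1) and Markov's inequality, the norms in (C.3) are all at most $24R2^{-M}$ with probability at least $3/4$. The choice of $M$ now proves (C.3).

**4. Splitting the nodes.** Choose $A_{l+1}$ so that (C.3) holds for at least three quarters of the nodes, and discard the others. For a retained node, take the two points $(\omega_1,\omega_1')$ and $(\omega_2,\omega_2')$ from step 2. They satisfy
$$\|G_A(\omega_i,\omega_i')\|_{(\varrho)}\ge\varepsilon^{l+1}.$$
By (C.3), $|\omega_i-\omega_i'|<6B$. Since the two points are more than $18B$ apart, both $|\omega_1-\omega_2'|$ and $|\omega_2-\omega_1'|$ exceed $6B$.

Give the node two children. Child $i$ extends its row filter with frequency $\omega_i$ and its column filter with frequency $\omega_i'$. The last display gives the diagonal bound in (C.1). For siblings, the off-diagonal bound is (C.3). For children of different nodes, it is inherited because filters do not increase the norm. The number of nodes has grown by at least a factor $3/2$, which completes the induction. ∎
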